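# Sharp Terminal Residual Bounds for Feedback-Controlled Douglas–Rachford Solver Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled solver layers return their last iterate, so a guarantee for a learned parameter controller must hold at that iterate. For residual-controlled Douglas–Rachford splitting on conic linear programs, Liu and Hu bound the terminal residual of a bounded rollout by $O(N^{-1/2}+N^{1-p})$ when the controls lie in an envelope of radius $O(k^{-p})$, $p>1$. We determine the exact worst-case order without any summability assumption. If the logarithm of the objective drive stays within $\delta$ of a constant, the terminal residual, relative to the size of the trajectory, is $O\big(N^{-1/2}+\delta\sqrt{\log(e/\delta)}\big)$. Polyhedral conic programs attain this order for every $N$ and every $\delta\in(0,1]$. The worst-case rate under a polynomial envelope is therefore $\Theta(N^{-1/2})$ for $p>1/2$ and $\Theta(N^{-p}\sqrt{\log N})$ for $0<p\le 1/2$. Boundedness is automatic when $p>1/2$ or when the program and its dual are strictly feasible.

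## 1 Introduction

A differentiable solver layer runs a prescribed number of iterations and passes the result to a learning pipeline. When the budget is small, it is attractive to let a trained controller choose the solver parameters. A guarantee for such a layer must cover every action sequence that the controller is allowed to produce.

We study this question for conic linear programs (CLPs) and Douglas–Rachford splitting (DRS). In the RCDRS layer of Liu and Hu (2026a), a controller selects a relaxation $\alpha_k$ and an objective drive $\beta_k$. Their main theorem confines both to a summable envelope of radius $O(k^{-p})$, and it recovers the fixed-parameter rate $N^{-1/2}$ when $p\ge3/2$.

A narrow envelope leaves little room for feedback, so the true cost of a wider one matters. That cost cannot be read from results that treat a parameter change as an arbitrary additive error. Such errors, of size $\delta$, can sustain a residual of size $\sqrt\delta$.

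We use the homogeneity of the cone to move the perturbation into the argument of the residual operator, where it does much less harm. The cost is then $\delta\sqrt{\log(1/\delta)}$. We also show that the scalar control $\beta_k$ alone can produce this entire cost.

The contributions are as follows.

- We prove an explicit terminal residual bound that requires no decay of the controls. The relaxation may vary freely in a compact subinterval of $(0,2)$.
- We construct CLPs that match the bound, logarithm included. This gives the exact rate for every polynomial envelope and shows that the rate $N^{-1/2}$ is guaranteed if and only if $p>1/2$.
- We give conditions that remove the boundedness hypothesis, and we transfer the rate to the terminal primal–dual diagnostics.

## 2 Related Work

### 2.1 Splitting methods with varying parameters

Liang, Fadili, and Peyré (2016) analyze non-stationary DRS as a Krasnosel'skiĭ–Mann (KM) iteration with summable errors. Davis and Yin (2016, Theorem 1) prove an $o(N^{-1/2})$ residual for errors with a summable nonincreasing majorant, which already covers all $p>1$. For bounded trajectories, Bravo, Cominetti, and Pavez-Signé (2019, Corollary 3.5) also allow nonsummable errors. To our knowledge, these give the best earlier terminal bounds for the present iteration.

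| Envelope $k^{-p}$ | Liu and Hu (2026a) | Inexact KM results | This paper (exact order) |
|---|---|---|---|
| $p\ge 3/2$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $1<p<3/2$ | $N^{1-p}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $p=1$ | not covered | $N^{-1/2}\log N$ | $N^{-1/2}$ |
| $1/2<p<1$ | not covered | $N^{1/2-p}$ | $N^{-1/2}$ |
| $0<p\le1/2$ | not covered | no decay | $N^{-p}\sqrt{\log N}$ |

*Table 1: Worst-case terminal residual bounds for bounded rollouts.*

Lorenz and Tran-Dinh (2019) and Atenas et al. (2025) rescale the state when the stepsize changes, and obtain convergence under summable increments. Lin, Goulart, and Furieri (2026) prove convergence for learned relaxation policies. Our subject is the finite-depth residual of the unrescaled update used by RCDRS.

### 2.2 Last-iterate analysis

A logarithmic loss at the last iterate is familiar from subgradient methods (Shamir and Zhang 2013; Harvey et al. 2019). Our upper bound adapts the moving reference point of Zamani and Glineur (2025), which Liu and Hu (2026b) apply to DRS objective values. We combine it with a one-step residual inequality of Davis and Yin.

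For stochastic KM iterations, Tamizholi, Chandak, and Singh (2026) compare with a noiseless trajectory, and they obtain a logarithmic lower bound from rotations at many scales. We use both ideas. Their noise enters a fresh plane at each step, whereas $\beta_k$ acts along one fixed vector. Our hard instance must therefore redirect the input through the geometry of the cone. We build that cone from a prescribed trajectory, as in the interpolation approach of Taylor, Hendrickx, and Glineur (2017).

## 3 Preliminaries and Problem Statement

### 3.1 CLPs and the controlled DRS layer

Consider
$$\min_x\ c^\top x\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathcal K,$$
where $\mathcal K$ is a closed convex cone with dual $\mathcal K^*$, and $\mathcal A=\{x:Ax=b\}$ is nonempty. Let $P$ be the orthogonal projector onto $\ker A$, let $Q=I-P$, and let $\bar c=c/(\|c\|+\varepsilon_c)$ with $\varepsilon_c>0$.

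We write each state as $v=z+u$ with $z=\operatorname{Proj}_{\mathcal K}v$. By Moreau's theorem, this decomposition is characterized by
$$z\in\mathcal K,\qquad -u\in\mathcal K^*,\qquad\langle z,u\rangle=0.\tag{1}$$
For $\beta>0$, define
$$F_\beta(v):=z-\operatorname{Proj}_{\mathcal A}(z-u-\beta\bar c)=Qz-A^\dagger b+P(u+\beta\bar c),\tag{2}$$
and set $T_{\alpha,\beta}:=I-\alpha F_\beta$. The RCDRS rollout is $v^{k+1}=T_{\alpha_k,\beta_k}v^k$ (Liu and Hu 2026a). The DRS operator $T_{1,\beta}$ is firmly nonexpansive (Lions and Mercier 1979). Hence so is $F_\beta$:
$$\langle F_\beta(v)-F_\beta(v'),v-v'\rangle\ge\|F_\beta(v)-F_\beta(v')\|^2.\tag{3}$$

### 3.2 Problem statement

Fix a base action $\bar\alpha\in(0,2)$, $\bar\beta>0$, and put
$$T_\infty:=T_{\bar\alpha,\bar\beta},\qquad F:=F_{\bar\beta},\qquad\chi_k:=\beta_k/\bar\beta,\qquad G_k:=F_{\beta_k}(v^k).$$
Throughout, we assume that $T_\infty$ has a fixed point, and $v^\star=z^\star+u^\star$ denotes the one of least norm. We also assume that, for some $\gamma\in(0,1]$,
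$$\alpha_k(2-\alpha_k)\ge\gamma\quad\text{for all }k.\tag{4}$$
Both RCDRS variants enforce (4). The terminal residual and the size of the trajectory are
$$r_N:=\|v^N-T_\infty v^N\|=\bar\alpha\|F(v^N)\|,\qquad R_N:=\max\{\|v^\star\|,\|v^0\|,\dots,\|v^N\|\}.$$
The theorem of Liu and Hu assumes $\sup_NR_N<\infty$. We seek the largest possible ratio $r_N/R_N$ when $|\log\chi_k|$ is restricted. The actions are otherwise arbitrary, so every feedback policy is covered.

## 4 Methodology

### 4.1 Moving the perturbation into the argument

Conditions (1) are preserved when $u$ is multiplied by a positive number. As Lemma A.1 shows, this gives the exact representation
$$v^{k+1}=v^k-\alpha_kF(v^k+e_k)+d_k,\tag{5}$$
where
$$e_k=(\chi_k^{-1}-1)u^k,\qquad d_k=\alpha_k(\chi_k^{-1}-1)PG_k.$$
The additive error $d_k$ is a product of two small quantities. The main error $e_k$ only displaces the point at which $F$ is evaluated, and it affects squared distances at second order. We compare the rollout with an auxiliary sequence that closes a fraction $1/(N-k)$ of the gap at step $k$, and therefore ends at $v^N$.

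### 4.2 Building a hard instance

Oscillating $\beta_k$ with amplitude $\delta$, in resonance with a slowly rotating mode, gives that mode a residual of order $\delta$. We move the excited mode into a coordinate that the control no longer reaches, and repeat at twice the frequency. After about $\log(1/\delta)$ stages, the stored residuals add in squares.

Switching between stages violates the inequalities that a cone projection must satisfy. A second block, which we call a clock, supplies enough slack to restore them.

## 5 Theoretical Analysis

We first control the size of the trajectory, then state the sharp residual bound, and finally treat the primal–dual readout. Proofs are in Appendix A. For $N\ge1$ and $\delta\in(0,1]$, write
$$\Psi(N,\delta):=N^{-1/2}+\delta\sqrt{\log(e/\delta)}.$$

### 5.1 Boundedness of controlled rollouts

**Proposition 5.1 (Automatic boundedness).**

1. Every rollout satisfies
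$$R_N\le\|v^\star\|+\Big(\|v^0-v^\star\|^2+\frac8\gamma\|u^\star\|^2\sum_{k<N}(\chi_k-1)^2\Big)^{1/2}.$$
2. Suppose that there are $\hat x\in\mathcal A\cap\operatorname{int}\mathcal K$ and $\hat s\in\operatorname{int}\mathcal K^*$ with $P\hat s=P\bar c$. Then every rollout whose drives $\beta_k$ lie in a compact subset of $(0,\infty)$ is bounded.

The hypothesis of the second statement is strict primal and dual feasibility. It involves no envelope.

### 5.2 Sharp bounds for feedback rollouts

**Theorem 5.2 (Exact order of the terminal residual).** Let $N\ge1$ and $\delta\in(0,1]$.

1. If $|\log\chi_k|\le\delta$ for $\lfloor N/2\rfloor\le k<N$, then
$$r_N\le35\,\bar\alpha\,\gamma^{-3/2}\,R_N\,\Psi(N,\delta).$$
2. For every $\bar\beta>0$, there are a CLP over a polyhedral cone in dimension $O(\log(e/\delta))$, an initial state, and actions with $\alpha_k=\bar\alpha=1$ and $|\log\chi_k|\le\delta$ for all $k$, such that
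$$r_N\ge c_0\,R_N\,\Psi(N,\delta)>0.$$
Here $c_0>0$ is an absolute constant.

The upper bound uses only the actions actually taken, and $\bar\beta$ may be chosen after the run. It therefore also applies to the envelope-free variant RCDRS-NoEnv whenever its late actions cluster.

**Corollary 5.3 (All polynomial envelopes).** Fix $\gamma$ and $\delta_0,k_0,p>0$, and let $\delta_k=\delta_0/(1+(k/k_0)^p)$. Over all CLPs, base actions and rollouts with $|\log\chi_k|\le\delta_k$ and $R_N>0$,
$$\sup\frac{r_N}{R_N}=\begin{cases}\Theta(N^{-1/2}),&p>1/2,\\[2pt] \Theta\big(N^{-p}\sqrt{\log N}\big),&0<p\le1/2.\end{cases}$$
If $p>1/2$, each individual rollout is bounded and satisfies $r_N=o(N^{-1/2})$.

The sufficient condition $p\ge3/2$ for a squared residual of order $1/N$ is thus replaced by the necessary and sufficient condition $p>1/2$.

### 5.3 Terminal primal–dual diagnostics

Let $\kappa=\beta_{N-1}/(\|c\|+\varepsilon_c)$. The RCDRS readout is $s^N=-u^N/\kappa$ and $\lambda^N=(AA^\top)^\dagger A(c-s^N)$. By (1), it satisfies $s^N\in\mathcal K^*$ and $\langle z^N,s^N\rangle=0$.

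**Corollary 5.4 (Rates for the readout).** Under the hypothesis of Theorem 5.2(1), put $\mathcal E=37\gamma^{-3/2}R_N\Psi(N,\delta)$. Then
$$\|Az^N-b\|\le\|A\|\,\mathcal E,\qquad\|A^\top\lambda^N+s^N-c\|\le\mathcal E/\kappa,$$
$$|c^\top z^N-b^\top\lambda^N|\le(\|c\|+2R_N/\kappa)\,\mathcal E.$$

On bounded rollouts, all three diagnostics therefore obey the upper rates of Corollary 5.3.

## 6 Conclusion and Limitation

We have determined the worst-case terminal residual of controlled DRS, up to constants, for every depth and every band width $\delta\le1$. Envelopes that decay slightly faster than $k^{-1/2}$ preserve the fixed-parameter rate.

The lower bound uses unit relaxation, a warm start, and a polyhedral cone that depends on $N$ and $\delta$. A fixed instance or a trained controller may do better, and we report no experiments. For $p\le1/2$ without strict feasibility, we have not determined how fast $R_N$ can grow. For $p<1/2$, our results then give $r_N=O(N^{1/2-2p}\sqrt{\log N})$, which we do not claim to be sharp.

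## A Proofs and Auxiliary Results

Sections A.1 and A.2 prove boundedness and the upper bound. Sections A.3–A.6 construct the hard instances. Section A.7 derives the corollaries.

### A.1 Scaling identities and boundedness

**Lemma A.1 (Effect of the objective drive).** Equation (5) holds. Moreover,
$$F_{\beta_k}(v)-F(v)=(1-\chi_k)Pu^\star\quad\text{for all }v,\tag{6}$$
$$\|v^{k+1}-v^\star\|^2\le\|v^k-v^\star\|^2-\frac\gamma2\|G_k\|^2+\frac8\gamma(\chi_k-1)^2\|u^\star\|^2.\tag{7}$$

*Proof.* By (1) and (2), for every $v=z+u$ and $\chi>0$,
$$F_{\chi\bar\beta}(z+\chi u)=(Q+\chi P)F(z+u).\tag{8}$$
Hence $F(z^k+u^k/\chi_k)=G_k+(\chi_k^{-1}-1)PG_k$, which gives (5). Since $PF(v^\star)=0$, we have $\bar\beta P\bar c=-Pu^\star$, which gives (6).

By (8), the point $v^\star+(\chi_k-1)u^\star$ is a zero of $F_{\beta_k}$. Thus (3) yields
$$\langle G_k,v^k-v^\star\rangle\ge\|G_k\|^2+(\chi_k-1)\langle G_k,u^\star\rangle.$$
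Expanding the square and using (4), we obtain
$$\|v^{k+1}-v^\star\|^2\le\|v^k-v^\star\|^2-\gamma\|G_k\|^2+4|\chi_k-1|\,\|u^\star\|\,\|G_k\|.$$
Young's inequality gives (7). ∎

*Proof of Proposition 5.1.* Summing (7) proves the first statement.

For the second, let $a=z^k-\hat x$ and $a'=u^k+\beta_k\hat s$. Then $G_k=Qa+Pa'$, so
$$\langle G_k,v^k-\hat x+\beta_k\hat s\rangle=\|G_k\|^2+\langle a,a'\rangle.$$
Below, $c_1,c_2,c_3$ are positive constants independent of $k$. Since $\hat x$ and $\hat s$ are interior points,
$$\langle a,a'\rangle=\beta_k\langle z^k,\hat s\rangle-\langle\hat x,u^k\rangle-\beta_k\langle\hat x,\hat s\rangle\ge c_1\|v^k\|-c_2.$$
Using $\gamma\le2\alpha_k\le4$, we get
$$\begin{aligned}\|v^{k+1}\|^2&\le\|v^k\|^2-\gamma\|G_k\|^2+4\|\hat x-\beta_k\hat s\|\|G_k\|-\gamma c_1\|v^k\|+4c_2\\&\le\|v^k\|^2-\gamma c_1\|v^k\|+c_3.\end{aligned}$$
The squared norm can increase only when $\|v^k\|\le c_3/(\gamma c_1)$, and then by at most $c_3$. It is therefore bounded. ∎

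### A.2 The terminal upper bound

Inequality (7) controls the average residual. The next lemma carries a small residual at an intermediate step forward to the last step.

**Lemma A.2 (Errors in the evaluation point).** Let $F$ be firmly nonexpansive. Suppose that (4) and (5) hold for $j\le k<N$, with arbitrary vectors $e_k,d_k$. Then
$$\|F(v^N)\|^2\le\|F(v^j)\|^2+\frac2\gamma\sum_{k=j}^{N-1}\|d_k\|^2+\frac8{\gamma^2}\sum_{k=j}^{N-1}\frac{\|e_k\|^2}{N-k}.$$

*Proof.* We use two one-step estimates, valid when $\alpha(2-\alpha)\ge\gamma$.

First, let $g=F(v+e)-F(y)$. Then $\langle g,v-y\rangle\ge\|g\|^2-\langle g,e\rangle$, so
$$\|v-y-\alpha g\|^2\le\|v-y\|^2-\gamma\|g\|^2+4\|g\|\|e\|\le\|v-y\|^2+\tfrac4\gamma\|e\|^2.\tag{9}$$

Second, let $y^+=y-\alpha F(y)+d$ and $g=F(y^+)-F(y)$. Then $\langle g,d-\alpha F(y)\rangle\ge\|g\|^2$, so
$$\|F(y^+)\|^2-\|F(y)\|^2\le\frac{2\langle g,d\rangle-(2-\alpha)\|g\|^2}{\alpha}\le\frac{\|d\|^2}\gamma.\tag{10}$$
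Estimate (10) is due to Davis and Yin (2016, proof of Theorem 1).

Set $y^j=v^j$ and define
$$\xi_k=v^k-y^k-\alpha_k\big(F(v^k+e_k)-F(y^k)\big),\qquad y^{k+1}=y^k-\alpha_kF(y^k)+d_k+\frac{\xi_k}{N-k}.$$
Then $v^{k+1}-y^{k+1}=\big(1-\frac1{N-k}\big)\xi_k$. In particular, $y^N=v^N$.

Let $E_k=\|v^k-y^k\|^2/(N-k)$ for $k<N$, and let $E_N=0$. By (9),
$$E_{k+1}+\frac{\|\xi_k\|^2}{(N-k)^2}=\frac{\|\xi_k\|^2}{N-k}\le E_k+\frac4\gamma\frac{\|e_k\|^2}{N-k}.$$
Since $E_j=0$, summation gives
$$\sum_{k=j}^{N-1}\frac{\|\xi_k\|^2}{(N-k)^2}\le\frac4\gamma\sum_{k=j}^{N-1}\frac{\|e_k\|^2}{N-k}.$$
Now apply (10) to $y^k$ with $d=d_k+\xi_k/(N-k)$, use $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$, and sum over $k$. ∎

*Proof of Theorem 5.2(1).* Write $R=R_N$. If $\delta>1/2$, the bound $\|F(v^N)\|\le\|v^N-v^\star\|\le2R$ suffices.

Otherwise, put $\Delta=2\delta$ and $W=\min\{\lceil N/2\rceil,\lfloor\Delta^{-2}\rfloor\}\ge1$. On the window $N-W\le k<N$ we have $|\chi_k^{\pm1}-1|\le\Delta$. Hence $\|e_k\|\le\Delta R$ and $\|d_k\|\le2\Delta\|G_k\|$ there. By (7) and $W\Delta^2\le1$,
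$$\Sigma:=\sum_{k=N-W}^{N-1}\|G_k\|^2\le\frac2\gamma\Big(4R^2+\frac8\gamma R^2\Big)\le\frac{24R^2}{\gamma^2}.$$
Choose $j$ in the window with $\|G_j\|^2\le\Sigma/W$. Equation (6) and Lemma A.2 give
$$\|F(v^N)\|^2\le\frac{2\Sigma}W+2\Delta^2R^2+\frac8\gamma\Delta^2\Sigma+\frac8{\gamma^2}\Delta^2R^2(1+\log W).\tag{11}$$
Since $1/W\le2/N+2\Delta^2$ and $\log W\le2\log(1/\delta)$, the right side is at most
$$\frac{R^2}{\gamma^3}\Big(\frac{96}N+1192\,\delta^2+64\,\delta^2\log\frac1\delta\Big)\le\frac{35^2R^2}{\gamma^3}\Psi(N,\delta)^2.\qquad∎$$

### A.3 Realizing a trajectory by a conic program

We turn to the lower bound. Symbols introduced in Sections A.3–A.6 are local to this construction. We write $\nabla x_k=x_k-x_{k-1}$, and $i$ denotes the imaginary unit.

A *block* consists of a Euclidean space $H$, a vector $f\in H$, and sequences $x_k,y_k\in H$, $t_k\in\mathbb R$, $\phi_k\ge0$, indexed by all integers $k\le M$. We associate with it
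$$\Gamma(k,j):=\langle x_k,\nabla x_j\rangle+\langle\nabla y_k,y_j+t_jf\rangle+(1+t_j)\phi_k,\qquad q_k:=\phi_k+\langle\nabla y_k,f\rangle.$$
Two blocks with the same input $(t_k)$ have a direct sum, obtained by concatenating $x_k,y_k,f$ and adding $\phi_k$. Both $\Gamma$ and $q$ add under this operation.

**Lemma A.3 (Conic realization).** Suppose that a block satisfies $\Gamma(k,j)\ge0$ and $\Gamma(k,k)=0$ for all $k,j$. Suppose also that $\chi_k:=1+t_{k+1}-\nabla q_{k+1}>0$ for $k<M$. Let $\varsigma=\bar\beta/(1+\varepsilon_c)$. For each $N\ge1$ there is a CLP over a polyhedral cone in $\mathbb R\times H\times H$ for which
$$v^k=\varsigma\,(q_k-1-t_k,\ x_{k-1},\ f-y_{k-1}),\qquad M-N\le k\le M,$$
is a rollout with $\alpha_k=1$ and $\beta_k=\chi_k\bar\beta$. The point $\varsigma(-1,0,f)$ is a zero of $F$, and
$$F(v^M)=\varsigma(-t_M,-\nabla x_M,\nabla y_M).$$

*Proof.* Take $c=(1,0,0)$ and $\mathcal A=\mathbb R\times H\times\{0\}$, so that $\bar\beta\bar c=\varsigma c$. Put
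$$z^k=\varsigma(q_k,x_k,\nabla y_k),\qquad u^k=-\varsigma(1+t_k,\nabla x_k,y_k-f),\qquad u^\circ=\varsigma(-1,0,f).$$
Let $\mathcal K$ be the cone generated by $z^{M-N},\dots,z^M$. Direct computation gives
$$v^k=z^k+u^k,\qquad\langle z^k,-u^j\rangle=\varsigma^2\Gamma(k,j),\qquad\langle z^k,-u^\circ\rangle=\varsigma^2\phi_k.$$
By (1), $\operatorname{Proj}_{\mathcal K}v^k=z^k$ and $\operatorname{Proj}_{\mathcal K}u^\circ=0$. The claims about $F$ now follow from (2). Finally,
$$T_{1,\beta_k}v^k=Pz^k+Qu^k-\beta_k\bar c=\varsigma(q_k-\chi_k,\ x_k,\ f-y_k)=v^{k+1}.\qquad∎$$

We build two blocks on a common timetable. Let $\varepsilon>0$ be smaller than a sufficiently small absolute constant, so that
$$J:=\big\lfloor\tfrac1{10}\log_2(1/\varepsilon)\big\rfloor$$
is large and $\varepsilon\le2^{-10J}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For $1\le l\le J$, set
$$n_l=2^{4J-l},\qquad L_l=n_l^2,\qquad s_0=0,\qquad s_l=s_{l-1}+2L_l,\qquad M=s_J<2^{8J}.$$
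*Stage $l$* consists of the times $s_{l-1}<k\le s_l$. Its first half is the *pumping phase* and its second half is the *transfer phase*. Stage $0$ consists of all $k\le0$.

The set of switching times is $\mathcal T=\{s_{l-1},\,s_{l-1}+L_l:1\le l\le J\}$. A time $\tau$ *separates* $k$ and $j$ if $\min(k,j)\le\tau<\max(k,j)$. Define
$$D(k,j):=\sum_{\tau\in\mathcal T\text{ separating }k,j}|k-\tau|.$$

### A.4 The storage block

The first block accumulates a large residual and nearly satisfies the hypotheses of Lemma A.3.

**Lemma A.4 (Storage).** There are $t_1,\dots,t_M\in[-\varepsilon,\varepsilon]$ with the following property. For any choice of $t_k\in[-\varepsilon,\varepsilon]$, $k\le0$, there is a block in $\mathbb R^{J+1}$ with this input and $\|f\|=1$ such that:

1. $\|x_k\|,\|y_k\|\lesssim1$ and $|q_k|\lesssim\varepsilon$;
2. $\|\nabla x_M\|^2+\|\nabla y_M\|^2\gtrsim\varepsilon^2J$;
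3. $\Gamma(k,j)=0$ for $k\le0$, and $|\Gamma(k,j)|\lesssim\varepsilon^22^{-J}D(k,j)$ for all $k,j$.

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis. Take $f=\mathbf e_0$ and $\phi_k=0$.

**Definition.** For stage $l\ge1$, abbreviate $L=L_l$ and set
$$\vartheta=\pi/n_l,\qquad\vartheta'=\vartheta+\pi/L,\qquad\theta_l=\tan\vartheta\asymp n_l^{-1},\qquad\eta_l=\tan\vartheta'-\tan\vartheta\asymp n_l^{-2}.$$
Let $\lambda=(1+i\tan\vartheta)^{-1}=e^{-i\vartheta}\cos\vartheta$ and $\kappa=\cos^L\vartheta$. Define $\lambda'$ and $\kappa'$ in the same way from $\vartheta'$. Then $\kappa,\kappa'\asymp1$. Since $n_l$ is even, $\lambda^L=\kappa$ and $\lambda'^L=-\kappa'$. Define the unit vector
$$m_l=\frac{\sqrt\kappa\,\mathbf e_0-\sqrt{\kappa'}\,\mathbf e_l}{\sqrt{\kappa+\kappa'}}.$$
With $S=\sum_{l=1}^J\theta_l\mathbf e_l\mathbf e_l^\top$, let
$$S_k=\begin{cases}S,&k\le0,\\ S+\theta_l\mathbf e_0\mathbf e_0^\top,&k\text{ in pumping phase }l,\\ S+\theta_l\mathbf e_0\mathbf e_0^\top+\eta_lm_lm_l^\top,&k\text{ in transfer phase }l.\end{cases}$$
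At step $h=1,\dots,L$ of pumping phase $l$, use the input $\varepsilon(\cos\vartheta)^{h-1}\sin((h-1)\vartheta)$. During transfer phases, use the input $0$.

Define $\zeta_k=y_k+ix_k$ by $\zeta_k=0$ for $k\le0$ and
$$(I+iS_k)\zeta_k=\zeta_{k-1}-it_kS_k\mathbf e_0\qquad(k\ge1).$$
Because $S\mathbf e_0=0$, the following equations hold for every $k\le M$:
$$\nabla y_k=S_kx_k,\qquad\nabla x_k=-S_k(y_k+t_k\mathbf e_0).\tag{12}$$

**One stage.** Assume inductively that $\zeta_{s_{l-1}}$ is supported on coordinates $1,\dots,l-1$. During stage $l$, each such coordinate $l'$ is multiplied by $(1+i\theta_{l'})^{-1}$ at every step. The rest of the motion takes place in the span of $\mathbf e_0$ and $\mathbf e_l$.

After $h$ pumping steps, the component in this span is a multiple of $\mathbf e_0$ of modulus at most $\varepsilon\theta_lh$. After $L$ steps its coefficient is
$$-i\theta_l\kappa\varepsilon\sum_{h=0}^{L-1}e^{ih\vartheta}\sin(h\vartheta)=\tfrac12\varepsilon\theta_l\kappa L=:\rho_l\asymp\varepsilon n_l.$$
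After $h$ transfer steps, the component is
$$\rho_l\big[\lambda^h\mathbf e_0+(\lambda'^h-\lambda^h)\langle m_l,\mathbf e_0\rangle m_l\big].$$
At $h=L$ this equals $\rho_l\sqrt{\kappa\kappa'}\,\mathbf e_l$, which continues the induction.

Let $\varrho=\lambda'/\lambda$, so that $|\varrho|\le1$ and $|1-\varrho|\le\eta_l$. During transfer, coordinate $0$ equals
$$\rho_l\lambda^h\frac\kappa{\kappa+\kappa'}(\varrho^h-\varrho^L),$$
whose modulus is at most $\rho_l\eta_l(L-h)$. Throughout stage $l$ we therefore have
$$|\mathbf e_0^\top\zeta_k|\lesssim\varepsilon n_l^{-1}\min\{k-s_{l-1},\,s_l-k\}.\tag{13}$$
The component is real at both ends of the transfer phase, so
$$\langle x_\tau,m_l\rangle=0\qquad\text{for }\tau\in\{s_{l-1}+L_l,\ s_l\}.\tag{14}$$

**Statements 1 and 2.** The description above gives $\|\zeta_k\|\lesssim\varepsilon2^{4J}\le1$. Since $\|S_k\|\lesssim2^{-3J}$, equation (12) gives $\|\nabla\zeta_k\|\lesssim\varepsilon2^J$.

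In stage $l$, the restriction of $S_k$ to the span of $\mathbf e_0,\mathbf e_l$ has norm $\lesssim n_l^{-1}$. The corresponding component of $x_k$ has norm $\lesssim\varepsilon n_l$. Thus $|q_k|=|\mathbf e_0^\top S_kx_k|\lesssim\varepsilon$.

For $1\le l<J$ we have $M-s_l\le L_l$. Coordinate $l$ of $\zeta_M$ therefore has modulus at least $\rho_l\kappa\sqrt{\kappa\kappa'}\gtrsim\varepsilon n_l$. Coordinate $l$ of $\nabla\zeta_M$ is $-i\theta_l$ times that coordinate, so its modulus is $\gtrsim\varepsilon$. Summing squares proves statement 2.

**Statement 3.** By (12) and the symmetry of $S_j$,
$$\Gamma(k,j)=\langle(S_k-S_j)x_k,\ y_j+t_j\mathbf e_0\rangle.$$
This vanishes for $k\le0$. For $k\ge1$, the matrix $S_k-S_j$ is a sum of at most three terms, of the following two kinds.

- A multiple of $\mathbf e_0\mathbf e_0^\top$, with coefficient of modulus $\lesssim2^{-3J}$, occurs only if $k$ and $j$ lie in different stages. An endpoint of the stage of $k$ then separates them. By (13), $|\langle x_k,\mathbf e_0\rangle|\lesssim\varepsilon2^{-3J}D(k,j)$.
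- A term $\pm\eta_lm_lm_l^\top$, with $\eta_l\lesssim2^{-6J}$, occurs only if exactly one of $k,j$ lies in transfer phase $l$. One of the two times in (14) then separates them. The bound on $\nabla\zeta$ gives $|\langle x_k,m_l\rangle|\lesssim\varepsilon2^JD(k,j)$.

A separating time is less than $M$, so in both cases it belongs to $\mathcal T$. Hence $\|(S_k-S_j)x_k\|\lesssim\varepsilon2^{-5J}D(k,j)$. Multiplying by $\|y_j+t_j\mathbf e_0\|\lesssim\varepsilon2^{4J}$ completes the proof. ∎

### A.5 The clock block

The second block has a positive $\Gamma$ that dominates the defect in Lemma A.4. The input at times $k\le0$ sustains it, which makes the construction valid at every depth.

**Lemma A.5 (Clock).** Let $t_1,\dots,t_M\in[-\varepsilon,\varepsilon]$. There are $t_k\in[-\varepsilon,\varepsilon]$, $k\le0$, and a block in $\mathbb R^{9J+2}$ with this input and $\|f\|=1$ such that:

1. $\|x_k\|,\|y_k\|,|q_k|\lesssim1$ and $|\nabla q_k|\lesssim\varepsilon$;
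2. $\Gamma(k,j)\ge0$ and $\Gamma(k,k)=0$ for all $k,j$;
3. $\Gamma(k,j)\gtrsim\varepsilon^2J^{-3}D(k,j)$ for $k\ge1$ and all $j$.

*Proof.* Let $d=9J+1$ and $\omega=2^{-9J}$. For $1\le r\le d$, let $\omega_r=2^{1-r}\omega$, so that $\omega_d=\omega^2$. In the basis $\mathbf e_0,\dots,\mathbf e_d$, set
$$\Omega=\operatorname{diag}(0,\omega_1,\dots,\omega_d),\qquad f=d^{-1/2}(0,1,\dots,1).$$
Also set $m_0=1/(16\omega)$, an integer with $m_0\ge2M$.

**Step 1: a reference solution.** Define
$$\sigma_r=\omega_r^2+i\omega_r,\qquad X_r=\sigma_r(\sigma_r^2I+\Omega^2)^{-1}\Omega f,\qquad Y_r=\Omega X_r/\sigma_r,\qquad Z_r=f^\top X_r.$$
For $h\ge1$, coordinate $h$ of $\sqrt d\,X_r$ and coordinate $h$ of $\sqrt d\,Y_r$ are
$$\frac12\Big(\frac{\omega_h}{\sigma_r-i\omega_h}+\frac{\omega_h}{\sigma_r+i\omega_h}\Big)\qquad\text{and}\qquad\frac1{2i}\Big(\frac{\omega_h}{\sigma_r-i\omega_h}-\frac{\omega_h}{\sigma_r+i\omega_h}\Big).$$
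Each fraction $\omega_h/(\sigma_r\pm i\omega_h)$ has positive real part. The resonant one is $\omega_r/(\sigma_r-i\omega_r)=1/\omega_r$, and all others have modulus at most $2$. Hence
$$\operatorname{Re}Z_r\ge\frac1{2d\omega_r},\qquad\|X_r\|,\|Y_r\|\le\frac1{\omega_r}.$$
With $B=\varepsilon/(4d\omega)$, define for $k\le M$
$$(x_k^\circ,y_k^\circ,t_k^\circ)=B\operatorname{Re}\sum_{r=1}^d\frac{(1-\sigma_r)^{m_0-k}}{Z_r}\,(X_r,Y_r,-1).$$
On the $r$-th summand, $\nabla$ acts as multiplication by $\sigma_r$. Therefore
$$\nabla y_k^\circ=\Omega x_k^\circ,\qquad\nabla x_k^\circ=-\Omega(y_k^\circ+t_k^\circ f).$$
Both $x_k^\circ$ and $y_k^\circ$ are orthogonal to $\mathbf e_0$. Since $|1-\sigma_r|<1$,
$$|t_k^\circ|\le\varepsilon,\qquad\|x_k^\circ\|,\|y_k^\circ\|\le\frac{d\varepsilon}{2\omega}\le\frac14,\qquad\|\nabla x_k^\circ\|\lesssim d\varepsilon.\tag{15}$$

**Step 2: the reference output is rising and exceeds its past values.** We have
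$$\langle x_k^\circ,f\rangle=B\psi(m_0-k),\qquad\psi(m)=\sum_{r=1}^d\varrho_r^m\cos(m\varphi_r),$$
where $1-\sigma_r=\varrho_re^{-i\varphi_r}$. For large $J$,
$$1-\omega_r^2\le\varrho_r\le e^{-\omega_r^2/4},\qquad0.9\,\omega_r\le\varphi_r\le1.1\,\omega_r.$$
Every term of $\psi$ decreases on $[0,1/\omega]$. For integers $m_0/2\le m<m_0$, the first term alone gives
$$\psi(m)-\psi(m+1)\ge\varrho_1^m\varphi_1\sin(m\varphi_1)\gtrsim\omega.$$

Next, $d-\psi(m_0)\le m_0\sum_r|\sigma_r|\le1/4$. For $m\ge1/\omega$, some term of $\psi(m)$ is below $2/3$:

- If $m<2/\omega^2$, choose $r$ with $1\le m\omega_r<2$. That term is at most $\cos0.9<2/3$.
- If $m\ge2/\omega^2$, the first term is at most $e^{-1/2}<2/3$.

All terms are at most $1$, so $\psi(m)\le d-1/3<\psi(m_0)$ for $m\ge1/\omega$. Together with monotonicity on $[m_0,1/\omega]$, this gives $\psi(m)\le\psi(m_0)$ for all $m\ge m_0$.

Consequently, there is $\nu\asymp\varepsilon/J$ with $\nu\le\varepsilon$ such that
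$$\langle\nabla x_k^\circ,f\rangle\ge2\nu\quad(1\le k\le M),\qquad\langle x_k^\circ,f\rangle\le\langle x_0^\circ,f\rangle\quad(k\le0).\tag{16}$$

**Step 3: a small force at each switching time.** For $k\le0$, let $(x_k,y_k,t_k)=(x_k^\circ+\mathbf e_0,\,y_k^\circ,\,t_k^\circ)$. Put $\mu=\nu/(100J)$. For $1\le k\le M$, solve successively
$$\nabla y_k=\Omega x_k,\qquad\nabla x_k=-\Omega(y_k+t_kf)-\mu(1+t_k)\sum_{\tau\in\mathcal T,\ \tau<k}g_\tau,\tag{17}$$
where
$$g_\tau=f-\frac{\langle x_\tau,f\rangle}{\langle x_\tau,\mathbf e_0\rangle}\mathbf e_0.$$
Equations (17) also hold for $k\le0$, where the sum is empty.

We verify inductively that each $g_\tau$ is well defined and satisfies $\|g_\tau\|\le2$. The deviation
$$w_k=(y_k-y_k^\circ)+i(x_k-x_k^\circ-\mathbf e_0)$$
satisfies $w_0=0$ and $(I+i\Omega)w_k=w_{k-1}-ia_k$, where
$$a_k=(t_k-t_k^\circ)\Omega f+\mu(1+t_k)\sum_{\tau\in\mathcal T,\ \tau<k}g_\tau.$$
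If the claim holds for all $\tau<k$, then $\|a_k\|\le2\omega\varepsilon+8J\mu\le\nu/10$ for large $J$. Since $\|(I+i\Omega)^{-1}\|\le1$, it follows that $\|w_k\|\le k\nu/10\le1/4$. By (15), $|\langle x_k,f\rangle|\le1/2$ and $\langle x_k,\mathbf e_0\rangle\ge3/4$. These bounds also hold at $k=0$, so the induction closes.

Moreover, $\|\nabla w_k\|\le(\omega M+1)\nu/10\le\nu/5$. By (16),
$$\langle\nabla x_k,g_\tau\rangle\ge2\nu-2\nu/5\ge\nu\qquad(1\le k\le M,\ \tau\in\mathcal T).$$
By construction, $\langle x_\tau,g_\tau\rangle=0$. For $0\le k\le M$, the number $\langle x_k,g_\tau\rangle$ therefore has the sign of $k-\tau$ and modulus at least $\nu|k-\tau|$. For $k\le0$, the second part of (16) gives $\langle x_k,g_\tau\rangle\le\langle x_0,g_\tau\rangle\le0$.

**Step 4: the slack.** Define
$$\phi_k=\mu\sum_{\tau\in\mathcal T,\ \tau<k}\langle x_k,g_\tau\rangle.$$
Since $\|x_k\|\le2$, we have $0\le\phi_k\le8J\mu\le\varepsilon$. By (17) and the signs just established,
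$$\Gamma(k,j)=\mu(1+t_j)\sum_{\tau\in\mathcal T}(\mathbf 1_{\tau<k}-\mathbf 1_{\tau<j})\langle x_k,g_\tau\rangle=\mu(1+t_j)\sum_{\tau\in\mathcal T\text{ separating }k,j}|\langle x_k,g_\tau\rangle|.$$
This proves statement 2. It also proves statement 3, because $\mu\nu\asymp\varepsilon^2J^{-3}$.

Finally, $\|y_k\|\le1$, and $q_k=\phi_k+\langle\Omega x_k,f\rangle$ satisfies $|q_k|\lesssim1$. By (15) and the bound on $\nabla w_k$,
$$|\nabla q_k|\le\varepsilon+\omega\|\nabla x_k\|\lesssim(1+d\omega)\varepsilon\lesssim\varepsilon.\qquad∎$$

### A.6 The terminal lower bound

*Proof of Theorem 5.2(2).* It suffices to attain each term of $\Psi$ separately and then select the instance for the larger term.

**The term $\delta\sqrt{\log(e/\delta)}$.** Take $t_1,\dots,t_M$ from Lemma A.4, extend the input to $k\le0$ by Lemma A.5, and form the direct sum of the two blocks. Its $\Gamma$ vanishes on the diagonal.

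For $k\le0$, only the clock contributes to $\Gamma(k,j)$. For $k\ge1$, the clock dominates the storage block, because $J^32^{-J}$ is small. Hence $\Gamma\ge0$. In addition, $|t_{k+1}-\nabla q_{k+1}|\le C\varepsilon$ for an absolute constant $C$.

Choose $\varepsilon=c_*\delta$, where the absolute constant $c_*\le1/(2C)$ is small enough for all the preceding estimates. Then $|\chi_k-1|\le\delta/2$, so $|\log\chi_k|\le\delta$. Also $J\asymp\log(e/\delta)$.

Apply Lemma A.3 and relabel the times $M-N,\dots,M$ as $0,\dots,N$. The resulting CLP has dimension $20J+7$. All its states, and one of its fixed points, have norm $\lesssim\varsigma$. Thus $R_N\lesssim\varsigma$, and Lemma A.4(2) gives
$$r_N\gtrsim\varsigma\,\varepsilon\sqrt J\gtrsim R_N\,\delta\sqrt{\log(e/\delta)}.$$

**The term $N^{-1/2}$.** We use the classical two-line example. Let $c=0$, and let $\mathcal K$ and $\mathcal A$ be lines through the origin of $\mathbb R^2$ at angle $\vartheta$. Then $T_\infty=(\cos\vartheta)U$, where $U$ is a rotation by $\vartheta$, and $\|F(v)\|=\sin\vartheta\,\|v\|$. Take $\|v^0\|=1$, constant actions, and $\sin^2\vartheta=1/(N+1)$. Then $R_N=1$ and
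$$r_N=\sin\vartheta\cos^N\vartheta\ge(e(N+1))^{-1/2}.\qquad∎$$

The same example justifies the remark on additive errors in Section 1. If $1-\cos\vartheta=\delta$, adding the error $\delta Uv^k$ at each step keeps $\|v^k\|=1$. The residual then stays at $\sin\vartheta\ge\sqrt\delta$.

### A.7 Polynomial envelopes and terminal diagnostics

*Proof of Corollary 5.3.* For large $N$, apply Theorem 5.2(1) with $\delta=\delta_{\lfloor N/2\rfloor}$ and Theorem 5.2(2) with $\delta=\delta_N$. Both choices are admissible because $\delta_k$ decreases, and both are $\Theta(N^{-p})$. This gives the stated orders.

If $p>1/2$, then $\sum_k(\chi_k-1)^2<\infty$. By (7), the rollout is bounded and $\sum_k\|G_k\|^2<\infty$. In (11) we then have $W=\lceil N/2\rceil$ for large $N$, together with $\Sigma\to0$ and $\Delta^2\log N=o(1/N)$. Hence $r_N^2=o(1/N)$. ∎

*Proof of Corollary 5.4.* Let $G=F_{\beta_{N-1}}(v^N)$. By (6) and Theorem 5.2(1),
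$$\|G\|\le\|F(v^N)\|+2\delta R_N\le\mathcal E.$$
Equation (2) gives $QG=Qz^N-A^\dagger b$ and $PG=\kappa P(c-s^N)$. Since $A^\top\lambda^N=Q(c-s^N)$ and $\langle z^N,s^N\rangle=0$, we obtain
$$Az^N-b=AG,\qquad A^\top\lambda^N+s^N-c=-PG/\kappa,$$
$$c^\top z^N-b^\top\lambda^N=\langle PG,z^N\rangle/\kappa+\langle c-s^N,QG\rangle.$$
The three bounds follow from $\|z^N\|\le R_N$ and $\|s^N\|\le R_N/\kappa$. ∎
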